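\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{hyp}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vs}{\varsigma}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\Wall}{\mathsf{Wall}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

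\title{Learning mixtures from a totally positive dictionary\\ without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear combination of $s$ features, taken from a dictionary indexed by a real
parameter, is observed in Gaussian noise. For general dictionaries, the known
fast prediction rates of tractable estimators require the $s$ parameters to be
well separated. We remove this requirement for every dictionary whose kernel is
totally positive. This class contains Gaussian spikes, real exponentials,
splines and the heat kernels of one-dimensional diffusions, under any sampling
design. We construct a polynomial-time estimator, itself a sparse mixture, that
satisfies a sharp oracle inequality. With $T$ observations and a polynomially
bounded signal, its squared prediction error is of order
$\sigma^2 s\log^2(2s)\log(T)/T$, whatever the signs of the coefficients and the
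distances between the parameters. This is the minimax rate of sparse regression
up to the factor $\log^2(2s)$.

The proof uses no certificate function. It rests on a screening inequality for
totally positive kernels, which plays the role of a Markov property for sparse
mixtures. The same inequality gives an approximation algorithm for best subset
selection on any totally positive design, with no dependence on the condition
number. We work out the Gaussian spike deconvolution and the scaled exponential
model, where the coefficients of the mixture may be arbitrarily large.
\end{abstract}

\section{Introduction}

\subsection{Model and method}

We work in the framework of Butucea, Delmas, Dutfoy and Hardy \cite{BDDH}. Let
$H$ be a real Hilbert space, let $\Theta\subset\R$, and let
$(\varphi(\theta),\theta\in\Theta)$ be a dictionary of non-zero elements of $H$.
Its normalized features and its kernel are
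\[
\phi(\theta)=\frac{\varphi(\theta)}{\norm{\varphi(\theta)}}
\quad\text{and}\quad
\cK(\theta,\theta')=\ip{\phi(\theta)}{\phi(\theta')}.
\]
The observation is
\begin{equation}\label{eq:model}
y=f^\star+w,\qquad f^\star=\sum_{k=1}^s\beta_k^\star\,\phi(\theta_k^\star),
\end{equation}
where $\beta^\star\in\R^s$ and $\theta_1^\star,\dots,\theta_s^\star\in\Theta$ are
unknown. The goal is to predict $f^\star$ in the norm of $H$. All these objects
may depend on an integer $T$, typically a sample size. Our hypothesis on the
noise is that of \cite{BDDH}. It allows correlations, and the covariance need
not be known.

\begin{hyp}[Admissible noise]\label{hyp:noise}
There are $\sigma>0$ and $\Delta_T>0$ such that, for every $g\in H$, the
variable $\ip{g}{w}$ is centered Gaussian with variance at most
$\vs^2\norm{g}^2$, where $\vs=\sigma\sqrt{\Delta_T}$.
\end{hyp}

In \cite{BDDH}, an $\ell_1$-penalized estimator is shown to predict $f^\star$
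almost as well as if the $\theta_k^\star$ were known, provided that these
parameters are far enough from each other. This is a condition on the unknown
signal, and it excludes overlapping features of opposite signs. We ask whether a
tractable estimator can do as well for all mixtures of $s$ features. We assume
nothing on the $\theta_k^\star$ and make instead one assumption on the
dictionary, which is known to the statistician.

\begin{hyp}[Total positivity]\label{hyp:TP}
For all $p\geq1$ and all $\theta_1<\dots<\theta_p$ and
$\theta'_1<\dots<\theta'_p$ in $\Theta$, we have
$\det\big(\cK(\theta_k,\theta'_l)\big)_{1\leq k,l\leq p}\geq0$.
\end{hyp}

The determinants may be arbitrarily small or zero, so this assumption does not
limit the correlation between features.

Our estimator is the projection of $y$ on the span of a set of features chosen
from the data. This set is found by divide and conquer on the parameter axis. At
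each cut we insert a \emph{wall} of consecutive features, and we show that the
two sides of a wall can be treated one after the other.

\subsection{Examples}\label{sec:examples}

Let $\lambda$ be any $\sigma$-finite measure on $\R$, discrete or not, let
$H=L^2(\lambda)$ and let $\varphi(\theta)=F(\theta,\cdot)$. The composition
formula \cite[Chapter~1]{Karlin} reads
\begin{equation}\label{eq:composition}
\det\big(\ip{\varphi(\theta_k)}{\varphi(\theta'_l)}\big)
=\int_{t_1<\dots<t_p}\det\big(F(\theta_k,t_l)\big)\,
\det\big(F(\theta'_k,t_l)\big)\,\lambda^{\otimes p}(\mathrm{d}t).
\end{equation}
So if $F$ is totally positive, possibly after reversing the order of $t$, then
Assumption~\ref{hyp:TP} holds \emph{for every design $\lambda$}. The following
examples are classical \cite{Karlin,KM}.
\begin{itemize}
\item[-] Exponential families $F(\theta,t)=A(\theta)B(t)\mathrm{e}^{\pm\theta t}$
with $A,B>0$. They include the Gaussian spikes and the scaled exponentials,
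which are the two applications of \cite{BDDH}.
\item[-] Translates of a P\'olya frequency function, such as
$\mathrm{e}^{-|t|}$, $1/\cosh t$ or the logistic density, and the truncated
powers $(t-\theta)_+^d$ of any integer degree $d$.
\item[-] The transition density, at a fixed time, of a one-dimensional
diffusion. Then \eqref{eq:model} describes heat sources and sinks in a rod with
variable conductivity, observed by sensors at arbitrary positions.
\end{itemize}
Translates of the Cauchy function are covered by Remark~\ref{rem:equivalent}.
Complex exponentials and translates of the sinc function are not covered.

\subsection{Previous work}

The Beurling Lasso \cite{dCG} is analyzed through certificate functions, which
are constructed under a minimal separation of the parameters \cite{CFG,PKP}.
Fast prediction rates were obtained in this way for complex exponentials in
\cite{TBR,BDS}, and for general smooth dictionaries in \cite{BDDH,BDDH2}. For
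Chebyshev systems, separation is not needed for exact recovery when the
coefficients are positive \cite{dCG,SRR}. That argument does not apply to signed
mixtures.

One family of signed mixtures is known to be tractable without separation: sums
of exponentials sampled on a regular grid. Ostrovskii \cite{Ostrovskii},
continuing work of Juditsky and Nemirovski, attains for them the rate
$\sigma^2 s\log(\mathrm{e}T)\log^2(\mathrm{e}s)\log(\mathrm{e}T/s)/T$, for
complex exponents and any amplitude. The method relies on the linear recurrence
satisfied by the signal. No such recurrence is available for an irregular design
or a general dictionary.

\medskip

For a finite dictionary, \eqref{eq:model} is sparse linear regression.
Exhaustive search attains the fast rate on any design \cite{BM,RWY}, so the
difficulty is computational. The guarantee for forward selection depends on a
condition number \cite{Natarajan}. On arbitrary designs, best subset selection
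is hard even if one relaxes both the sparsity and the accuracy \cite{FKT}.
Zhang, Wainwright and Jordan \cite{ZWJ} give a design on which every convex
coordinate-separable penalty, with any tuning, has the slow rate $T^{-1/2}$ for
$s=2$. Its Gram matrix is block diagonal with blocks of size at most two, and is
therefore totally positive up to the signs of the columns. Hence total
positivity does not rescue the Lasso.

Some classes of ill-conditioned designs are known to be tractable. They include
covariances that decay exponentially on a line \cite{DK}, precision matrices of
small treewidth \cite{KKMR1}, and covariances with few outlying eigenvalues when
$s$ is small \cite{KKMR2}. General designs are treated in \cite{CMS} when the
support is random. These results do not cover our setting. The inverse of a
strictly totally positive matrix has no zero entry, its eigenvalues can spread
over any number of scales, and our support is arbitrary.

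\subsection{Contributions}

We prove that, on every totally positive dictionary, the fast prediction rate is
attained in polynomial time up to a factor $\log^2(2s)$, with no separation
(Theorem~\ref{th:main} and Corollary~\ref{cor:smooth}). We also prove a
deterministic counterpart for best subset selection (Theorem~\ref{th:subset}).

The main tool, which replaces the certificates, is a \emph{screening inequality}
(Theorem~\ref{th:screening}). Let $g_-$ and $g_+$ be mixtures with at most $k$
features in total. Suppose that their parameters lie to the left and to the
right of those of $k$ linearly independent features, and let $P$ be the
projector on the span of these. Then
\begin{equation}\label{eq:intro-screening}
|\ip{g_-}{g_+}|\leq\norm{Pg_-}\,\norm{Pg_+}.
\end{equation}
For the covariance of a Markov process, this follows from the identity
$\ip{g_-}{g_+}=\ip{Pg_-}{Pg_+}$. That identity is false for the Gaussian kernel,
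whose features on either side of a point already span the whole space. Yet
\eqref{eq:intro-screening} survives, with constant one. We borrow the word
``screening'' from spatial statistics \cite{Stein}, where it names a different,
asymptotic, property. We have not found \eqref{eq:intro-screening} in the
literature.

The algorithm built on this inequality combines ideas from elsewhere. Recursion
on separators is used in \cite{KKMR1} under an exact Markov property. Solving
the subproblems in turn, each given the solutions of the previous ones, is the
recursive greedy method of Chekuri and P\'al \cite{CP}. Reducing the error
geometrically by repeated fits appears in \cite{Natarajan,KKMR2}. Adding noise
to limit the bias of a selection comes from adaptive data analysis
\cite{Dwork,TT}.

\subsubsection{Gaussian sparse spike deconvolution, see Section~\ref{sec:gauss}.}
A mixture of $s$ Gaussian spikes of width $\sigma_0$ is observed at $T$
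arbitrary points, with independent errors of variance $\sigma^2$. Suppose that
the length of the window is at most polynomial in $T$, in units of $\sigma_0$,
and likewise for $\norm{f^\star}/\sigma$. With high probability,
\[
\frac1T\sum_{j=1}^T\big(\hat f(t_j)-f^\star(t_j)\big)^2
\lesssim\sigma^2\,\frac{s\log^2(2s)\log T}{T}.
\]
The bound $\sigma^2s\log(T)/T$ of \cite{BDDH} requires a regular design and
$|\theta_k^\star-\theta_l^\star|\gtrsim\sigma_0$ for $k\neq l$.

\subsubsection{Scaled exponential model, see Section~\ref{sec:exp}.}
For the features $t\mapsto\mathrm{e}^{-\theta t}$ in $L^2(\R_+)$, with
$\theta\in[T^{-\gamma},T^\gamma]$ and $\Delta_T=1/T$, we obtain the same rate.
The condition $|\log(\theta_k^\star/\theta_l^\star)|\gtrsim1$ of \cite{BDDH}
disappears.

\section{Main Results}\label{sec:main}

For a finite set $\cG\subset\Theta$, let $\Sigma_s(\cG)$ be the set of linear
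combinations of at most $s$ features with parameters in $\cG$. The constants
$\cC_0,\cC_1,\dots$ are universal. Running times count operations on real
numbers and draws of standard Gaussian variables. The input consists of the
numbers $\cK(\theta,\theta')$ and $\ip{y}{\phi(\theta)}$ for
$\theta,\theta'\in\cG$.

\begin{theorem}\label{th:main}
We observe $y=f^\star+w$, where $f^\star$ is any element of $H$. Suppose that:
\begin{enumerate}[(i)]
\item \textbf{Admissible noise:} Assumption~\ref{hyp:noise} holds.
\item \textbf{Total positivity:} Assumption~\ref{hyp:TP} holds.
\item \textbf{Size of the signal:} $\norm{f^\star}\leq M$ for a given $M\geq\vs$.
\end{enumerate}
Let $s\geq1$ be an integer, let $\tau>1$, and let $\cG\subset\Theta$ have
$n\geq2$ points. The randomized estimator $\hat f$ of
Section~\ref{sec:estimator} satisfies, with probability at least $1-1/\tau$,
\begin{equation}\label{eq:main}
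\|\hat f-f^\star\|^2\leq\min_{g\in\Sigma_s(\cG)}\norm{g-f^\star}^2
+\cC_0\,\sigma^2\Delta_T\Big(s\log^2(2s)\log\frac{2nM}{\vs}+\log\tau\Big).
\end{equation}
It is a mixture of at most $\cC_1s\log^2(2s)\log(2M/\vs)$ features, and it is
computed in at most $\cC_2n^5s^7\log(2M/\vs)$ operations.
\end{theorem}

No constant depends on the dictionary or on the spacing of $\cG$, and the bound
on the number of features does not depend on $n$. We may therefore take $\cG$ so
fine that the discretization error is negligible. If $\phi$ is of class $\cC^1$
on an interval $\Theta$, let
$|\Theta|_{\mathfrak d}=\int_\Theta\norm{\partial_\theta\phi(\theta)}\,\mathrm{d}\theta$
be the length of $\Theta$ for the Riemannian metric used in \cite{PKP,BDDH}.

\begin{corollary}\label{cor:smooth}
Consider the model \eqref{eq:model} under Assumptions~\ref{hyp:noise}
and~\ref{hyp:TP}. Suppose that $\phi$ is of class $\cC^1$ on the compact
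interval $\Theta$, and that $\norm{\beta^\star}_{\ell_1}\leq M$ with $M\geq\vs$.
For every $\tau>1$ there is an estimator, computed in time polynomial in $s$,
$|\Theta|_{\mathfrak d}$ and $M/\vs$, such that for all
$\theta_1^\star,\dots,\theta_s^\star\in\Theta$, with probability at least
$1-1/\tau$,
\[
\|\hat f-f^\star\|^2\leq\cC_3\,\sigma^2\Delta_T
\Big(s\log^2(2s)\log\frac{(2+|\Theta|_{\mathfrak d})M}{\vs}+\log\tau\Big).
\]
\end{corollary}

\begin{proof}
Choose $n=\lceil|\Theta|_{\mathfrak d}M/\vs\rceil+2$ points such that every
$\phi(\theta)$ is within arc length $\vs/M$ of the feature at one of them.
Moving each $\theta_k^\star$ to that point changes $f^\star$ by at most $\vs$ in
norm. Since $\norm{f^\star}\leq M$, we can apply \eqref{eq:main}.
\end{proof}

Close features can cancel each other, so $\norm{\beta^\star}_{\ell_1}$ may be
much larger than $\norm{f^\star}$. In Sections~\ref{sec:gauss}
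and~\ref{sec:exp}, only $\norm{f^\star}$ is bounded.

\begin{rem}[Optimality and limitations]
An orthonormal dictionary with $n$ elements is totally positive, and its minimax
risk in white noise is of order $\vs^2s\log(\mathrm{e}n/s)$, see \cite{BM,RWY}.
So when $s\leq\sqrt n$ and $M/\vs$ is polynomial in $n$, the remainder in
\eqref{eq:main} is optimal over our class up to the factor $\log^2(2s)$. See
Remark~\ref{rem:lower} for Gaussian spikes. We do not know whether this factor,
or the term $\log(M/\vs)$, can be removed in polynomial time. The bound of
\cite{BDDH} for separated parameters contains neither. The exponents of the
running time and the constants are large, and we have not tried to reduce them.
\end{rem}

\begin{rem}[Unknown sparsity]
In Corollary~\ref{cor:smooth}, suppose that only a bound $K\geq s$ is known.
Lepski's rule \cite{Lepski} applies. Compute the estimators $\hat f_k$ with
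sparsity $k=1,2,4,\dots,2^{\lceil\log_2K\rceil}$ and with $\tau$ replaced by
$\tau(2+\log_2K)$, and let $r_k^2$ be the corresponding error bounds. Select the
least $k$ such that $\|\hat f_k-\hat f_{k'}\|\leq2r_{k'}$ for all $k'\geq k$.
With probability at least $1-1/\tau$, the least power of two $k_0\geq s$ passes
this test and the selected estimator is within $3r_{k_0}$ of $f^\star$.
\end{rem}

\begin{rem}[Equivalent dictionaries]\label{rem:equivalent}
Suppose that $(A\varphi(\theta),\theta\in\Theta)$ is totally positive for some
bounded invertible operator $A$. Apply Theorem~\ref{th:main} to $Ay$, with $\vs$
and $M$ multiplied by $\norm{A}$. This gives \eqref{eq:main} with its right-hand
side multiplied by $\norm{A}^2\|A^{-1}\|^2$. For example, in $L^2(\R)$ the
Fourier multiplier $\mathrm{e}^{|\xi|}/\cosh\xi\in[1,2]$ maps the translates of
$1/(1+t^2)$ to multiples of the translates of $1/\cosh(\pi t/2)$. So the Cauchy
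dictionary is covered, at the price of a factor $4$.
\end{rem}

Our second theorem involves no statistical model.

\begin{theorem}\label{th:subset}
Suppose that Assumption~\ref{hyp:TP} holds and that $\cG\subset\Theta$ has
$n\geq2$ points. Given $y\in H$, $s\geq1$ and $\varepsilon\in(0,1)$, a
deterministic algorithm finds, in at most $\cC_2n^5s^7\log(2/\varepsilon)$
operations, a mixture $\hat g$ of at most $\cC_1s\log^2(2s)\log(2/\varepsilon)$
features with parameters in $\cG$ such that
\[
\norm{y-\hat g}^2\leq\min_{g\in\Sigma_s(\cG)}\norm{y-g}^2+\varepsilon\norm{y}^2.
\]
\end{theorem}

This has the form of Natarajan's guarantee \cite{Natarajan}, with the condition
number replaced by $\log^2(2s)$. For arbitrary finite dictionaries no such
algorithm exists, unless
$\mathrm{NP}\subset\mathrm{BPTIME}(n^{\mathrm{polylog}(n)})$, see
\cite[Theorem~2 and Proposition~6]{FKT}.

\medskip

\textbf{Outline of the paper.} Section~\ref{sec:screening} states the screening
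inequality, and Section~\ref{sec:algo} constructs the estimator. The two
applications are in Sections~\ref{sec:gauss} and~\ref{sec:exp}.
Appendix~\ref{app:main} proves Theorems~\ref{th:main} and~\ref{th:subset},
Appendix~\ref{app:screening} proves the screening inequality, and
Appendix~\ref{app:search} analyzes the search. Appendix~\ref{app:aux} collects
auxiliary lemmas.

\section{Screening in a totally positive dictionary}\label{sec:screening}

\subsection{Totally positive families of features}

We write $G[A,B]$ for the submatrix of $G$ with rows in $A$ and columns in $B$,
both in increasing order. A matrix is \emph{totally positive} if all its minors
are non-negative, and \emph{strictly} totally positive if they are all positive.
A family $\phi_1,\dots,\phi_n$ in $H$ is called totally positive if, after
changing the signs of some of its members, its Gram matrix is totally positive.
Its members need not be normalized and may vanish. Under
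Assumption~\ref{hyp:TP}, the features indexed by $\cG$, in increasing order,
form such a family.

Set $[n]=\{1,\dots,n\}$. For $C\subset[n]$, let $V_C$ be the span of
$(\phi_a,a\in C)$, let $P_C$ be the orthogonal projector on $V_C$, and let
$Q_C=\mathrm{Id}-P_C$.

\begin{lem}\label{lem:projection}
If $(\phi_a)_{a\in[n]}$ is totally positive, then so is $(Q_C\phi_a)_{a\in[n]}$
for every $C\subset[n]$.
\end{lem}

\begin{proof}
By induction it is enough to treat $C=\{c\}$, with $\phi_c\neq0$ and with a
totally positive Gram matrix $G$. The new Gram matrix is
$G'_{ab}=G_{ab}-G_{ac}G_{cb}/G_{cc}$. Its minors that involve the row or the
column $c$ vanish. For the others, Schur's formula gives
\[
G_{cc}\det G'[A,B]=(-1)^{|\{a\in A:\,a<c\}|+|\{b\in B:\,b<c\}|}
\det G[A\cup\{c\},B\cup\{c\}].
\]
So it suffices to change the sign of $Q_C\phi_a$ for all $a<c$.
\end{proof}

\subsection{The screening inequality}

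\begin{theorem}[Screening]\label{th:screening}
Let $(\phi_a)_{a\in[n]}$ be totally positive. Let $C\subset[n]$, let $k\geq1$,
and let $I\subset[n]$ be an interval such that
$\dim V_{C\cup I}\geq\dim V_C+k$. Let $g=\sum_a\beta_a\phi_a$ have at most $k$
non-zero coefficients, and set $g_-=\sum_{a<\min I}\beta_a\phi_a$ and
$g_+=\sum_{a>\max I}\beta_a\phi_a$. Then
\begin{equation}\label{eq:screening}
\norm{Q_{C\cup I}\,g_-}^2+\norm{Q_{C\cup I}\,g_+}^2\leq\norm{Q_C\,g}^2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:screening}. The norms of $g_-$ and $g_+$ can
be arbitrarily larger than that of $g$. The theorem says that all this
cancellation takes place inside $V_{C\cup I}$. For $C=\emptyset$ and
$g=g_-+xg_+$ with $x\in\R$, it reads
$\norm{P_Ig_-}^2+2x\ip{g_-}{g_+}+x^2\norm{P_Ig_+}^2\geq0$. This gives
\eqref{eq:intro-screening}.

For $C\subset[n]$, $c\in[n+1]$ and $k\geq1$, we define the set $\Wall(C,c,k)$ as
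follows. Start from $D=C$ and scan $a=c,c+1,\dots,n$. Add $a$ to $D$ whenever
$\phi_a\notin V_D$. Return $D$ as soon as $k$ indices have been added or the
scan is over. Note that $\phi_c\in V_D$ if $c\leq n$.

\begin{corollary}\label{cor:wall}
Let $(\phi_a)_{a\in[n]}$ be totally positive and let $D=\Wall(C,c,k)$. If
$g=\sum_a\beta_a\phi_a$ has at most $k$ non-zero coefficients, then
\[
\Big\|Q_D\sum_{a<c}\beta_a\phi_a\Big\|^2
+\Big\|Q_D\sum_{a\geq c}\beta_a\phi_a\Big\|^2\leq\norm{Q_Cg}^2.
\]
\end{corollary}

\begin{proof}
Let $I$ be the scanned interval, so that $V_D=V_{C\cup I}$. If $k$ indices were
added, apply Theorem~\ref{th:screening}. Otherwise $Q_D\phi_a=0$ for all
$a\geq c$, and the left-hand side equals $\norm{Q_Dg}^2\leq\norm{Q_Cg}^2$.
\end{proof}

\section{Construction of the estimator}\label{sec:algo}

In this section $(\phi_a)_{a\in[n]}$ is a totally positive family with $n\geq2$,
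and $s\geq1$ is fixed. Set
\[
\ell=\lfloor\log_2(2s)\rfloor,\qquad q=\lfloor n^{1/\ell}\rfloor+1,\qquad
m=9800\,\ell^2s,
\]
so that $s<2^\ell\leq2s$ and $n<q^\ell$. Given $y\in H$, the \emph{gain} of an
enlargement $C\subset D$ is
\[
\Gamma(C,D)=\norm{(P_D-P_C)y}^2=\norm{Q_Cy}^2-\norm{Q_Dy}^2.
\]
For a price $\mu>0$ and an integer $h\geq0$, its \emph{score} is
\[
\score_h(C,D)=(2\ell+2h)\,\Gamma(C,D)-\mu\,|D\setminus C|.
\]
Gains and scores are additive along increasing sequences of sets.

\subsection{A recursive search}

The procedure $\Search(J,i,j,C)$ depends on $y$ and $\mu$. Its arguments are
integers $0\leq i,j\leq\ell$, a possibly empty interval $J\subset[n]$ with
$|J|<q^i$, and a set $C\subset[n]$. It returns a superset of $C$, which is meant
to compete with all mixtures of fewer than $2^j$ features from $J$. We call
$h=i+j$ the \emph{height} of the call.

If $i=0$ or $j=0$, the procedure returns $C$. Otherwise it forms the following
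candidates.
\begin{enumerate}[(a)]
\item The set $\Search(J,i,j-1,C)$.
\item Cut $J$ into at most $q$ consecutive blocks of length $q^{i-1}$, the last
one being possibly shorter. For each block $\{c,\dots,c'-1\}$, set
\[
J_1=\{a\in J:a<c\},\qquad J_2=\{c+1,\dots,c'-1\},\qquad J_3=\{a\in J:a\geq c'\},
\]
and compute in turn
\begin{align*}
D_0&=\Wall\big(\Wall(C,c,2^j),\,c',\,2^j\big), &
D_1&=\Search(J_1,i,j-1,D_0),\\
D_2&=\Search(J_2,i-1,j,D_1), &
D_3&=\Search(J_3,i,j-1,D_2).
\end{align*}
The candidate attached to this block is $D_3$.
\end{enumerate}
The procedure returns the first candidate $D$ that maximizes $\score_h(C,D)$.
Every inner call has height $h-1$. The value of $q$ is chosen so that the depth
of the recursion does not depend on $n$, while its size remains polynomial.

\begin{lem}\label{lem:search}
Let $D=\Search(J,i,j,C)$ and $h=i+j$. For every $S\subset J$ with $|S|<2^j$ and
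every $g\in V_S$,
\begin{equation}\label{eq:search}
2\ip{Q_Cy}{g}\leq\score_h(C,D)+\Big(1+\frac{h}{2\ell}\Big)\norm{Q_Cg}^2
+4\mu h\,|S|.
\end{equation}
\end{lem}

To control the size of the output, we stop the search once it has gained enough.
For $\zeta>0$, the procedure $\Step(y,C,\zeta)$ runs $\Search([n],\ell,\ell,C)$
with $\mu=\zeta/s$. Each time a set $D_0$ is formed, at any depth, it tests
whether $\Gamma(C,D_0)\geq\zeta$, where $C$ is the argument of $\Step$. If so,
it stops at once and returns $D_0$, and we say that it \emph{succeeds}. If the
search ends without this happening, we say that $\Step$ \emph{fails}.

\begin{prop}\label{prop:step}
The procedure $\Step(y,C,\zeta)$ uses $O(n^5s^6)$ operations.
\begin{enumerate}[(i)]
\item If it succeeds, its output $D$ satisfies $\Gamma(C,D)\geq\zeta$ and
$|D\setminus C|\leq14\,\ell s$.
\item If it fails, then $\Gamma(C,C\cup S)\leq28\,\ell\zeta$ for every
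$S\subset[n]$ with $|S|\leq s$.
\end{enumerate}
\end{prop}

Lemma~\ref{lem:search} and Proposition~\ref{prop:step} are proved in
Appendix~\ref{app:search}.

For $\delta>0$, the procedure $\Refine(y,C,\delta)$ starts from $D=C$ and
repeatedly replaces $D$ by $\Step(y,D,\delta^2/(28\ell))$. It returns the
current set $D$ at the first failure, or after $700\,\ell$ successes. Since
$700=25\times28$, Proposition~\ref{prop:step} gives the following alternative.

\begin{corollary}\label{cor:refine}
The set $D=\Refine(y,C,\delta)$ is computed in $O(n^5s^7)$ operations. It
contains $C$, it satisfies $|D\setminus C|\leq m$, and at least one of the
following holds:
\begin{enumerate}[(A)]
\item $\norm{(P_{D\cup S}-P_D)y}\leq\delta$ for every $S\subset[n]$ with
$|S|\leq s$;
\item $\norm{(P_D-P_C)y}\geq5\delta$.
\end{enumerate}
\end{corollary}

\subsection{The estimator}\label{sec:estimator}

We apply $\Refine$ with a geometrically decreasing tolerance. At each stage we
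blur the data with artificial noise proportional to the tolerance. The early
stages then learn little about $w$. This is why $\log n$ and $\log(M/\vs)$ are
added, and not multiplied, in \eqref{eq:main}.

Let $(\phi_a)_{a\in[n]}$ be the features indexed by $\cG$, and set
\begin{equation}\label{eq:tuning}
N=\lceil\log_2(M/\vs)\rceil,\qquad
u=m\log(n+1)+1+\log\big((2N+3)\tau\big),\qquad
\kappa=6\vs\sqrt u.
\end{equation}
Let $z_1,\dots,z_N$ be standard Gaussian vectors of $V_{[n]}$, independent of
each other and of $y$. Set
\[
y_0=y,\qquad y_\nu=y_{\nu-1}+\sqrt3\;2^{\nu-1}\vs\,z_\nu
\quad\text{for }\nu=1,\dots,N.
\]
Starting from $C_{N+1}=\emptyset$, define
\begin{equation}\label{eq:estimator}
C_\nu=\Refine(y_\nu,C_{\nu+1},2^\nu\kappa)\quad\text{for }\nu=N,N-1,\dots,0,
\qquad\text{and}\qquad\hat f=P_{C_0}y.
\end{equation}

\subsection{A dictionary without cancellations}

Kelner, Koehler, Meka and Rohatgi \cite[Question~2.2 and Definition~2.8]{KKMR2}
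ask for natural families of ill-conditioned designs that admit a small auxiliary
dictionary in which sparse combinations are well represented. Our recursion, run
without data, shows that totally positive designs form such a family. The factor
$\sqrt s$ below is already present for an orthonormal family represented in
itself.

\begin{prop}\label{prop:l1}
One can compute in polynomial time at most $4(2s)^7n^2$ unit vectors such that
every $g\in V_S$ with $|S|\leq s$ is a linear combination of them, with
coefficients of $\ell_1$-norm at most $4\ell\sqrt s\,\norm{g}$.
\end{prop}

The proof is in Appendix~\ref{app:search}. This result is not used elsewhere in
the paper.

\section{Gaussian sparse spike deconvolution}\label{sec:gauss}

\subsection{The model}

Let $t_1<\dots<t_T$ be arbitrary points of $\Theta=[-b_T,b_T]$, with $T\geq2$.
We observe $y(t_j)=f^\star(t_j)+w(t_j)$, where the errors are independent
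centered Gaussian variables with variance $\sigma^2$. We take $H=L^2(\lambda)$
with $\lambda=T^{-1}\sum_j\delta_{t_j}$, so that Assumption~\ref{hyp:noise}
holds with $\Delta_T=1/T$. The features are
\[
\varphi(\theta)(t)=\exp\Big(-\frac{(t-\theta)^2}{2\sigma_0^2}\Big),
\]
and Assumption~\ref{hyp:TP} holds by Section~\ref{sec:examples}.

\subsection{Discretization}

Moving the features one at a time gives an error proportional to
$\norm{\beta^\star}_{\ell_1}$. We move their span instead.

\begin{lem}\label{lem:net-gauss}
Let $\cG$ be the regular grid of $\Theta$ with $n>s$ points, endpoints included.
For every mixture $f^\star$ of $s$ features,
\[
\min_{g\in\Sigma_s(\cG)}\norm{g-f^\star}^2
\leq\frac{4s^2b_T^2}{\sigma_0^2\,(n-1)}\norm{f^\star}^2.
\]
\end{lem}

\begin{proof}
Assume $f^\star\neq0$, and write it as a combination of $r\leq s$ linearly
independent features, with parameters $\vartheta=(\theta_1,\dots,\theta_r)$. Let
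$\eta=2b_T/(n-1)$. Every point of $\Theta$ has at least $s$ grid points within
distance $s\eta$. So we can choose distinct points
$\vartheta'=(\theta'_1,\dots,\theta'_r)$ of $\cG$ with
$|\theta_k-\theta'_k|\leq s\eta$.

We use the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ}: for
$x,t\in\R^r$,
\[
\det(\mathrm{e}^{x_kt_l})=c_r\prod_{k<l}(x_l-x_k)(t_l-t_k)
\int\exp\Big(\sum_{k,l}x_kt_l|U_{kl}|^2\Big)\,\mathrm{d}U,
\]
where $c_r>0$ and $\mathrm{d}U$ is the Haar probability on the unitary group of
order $r$. Let $Z(\vartheta,t)>0$ denote this integral for
$x=\vartheta/\sigma_0^2$. Then
$\det\big(\varphi(\theta_k)(t_l)\big)=A(\vartheta)B(t)Z(\vartheta,t)$ for some
functions $A$ and $B$, and $A$ does not vanish at vectors with distinct
coordinates. Since $\sum_l|U_{kl}|^2=1$, we have for $t\in\Theta^r$
\[
\mathrm{e}^{-\alpha}\leq\frac{Z(\vartheta',t)}{Z(\vartheta,t)}
\leq\mathrm{e}^{\alpha}
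\quad\text{with}\quad\alpha=\frac{s^2\eta\,b_T}{\sigma_0^2}.
\]
Write $Z$ and $Z'$ for these two functions of $t$. Then $ZZ'$ is at least
$\mathrm{e}^{-\alpha}Z^2$ and at least $\mathrm{e}^{-\alpha}(Z')^2$. By
\eqref{eq:composition}, the features at $\vartheta'$ are linearly independent as
well, and the quantity $\rho$ of Lemma~\ref{lem:angle} satisfies
\[
\rho=\frac{\int B^2ZZ'}{\big(\int B^2Z^2\int B^2(Z')^2\big)^{1/2}}
\geq\mathrm{e}^{-\alpha}.
\]
Lemma~\ref{lem:angle} and the inequality $1-\rho^2\leq2\alpha$ give the result.
\end{proof}

\subsection{Prediction error}

\begin{corollary}\label{cor:gauss}
Let $\gamma>0$, $s\leq T$ and $b_T\leq\sigma_0T^\gamma$. There is an estimator,
computed in $T^{O(1+\gamma)}$ operations, with the following property. For every
mixture $f^\star$ of $s$ features with $\norm{f^\star}\leq\sigma T^\gamma$, with
probability at least $1-T^{-\gamma}$,
\[
\frac1T\sum_{j=1}^T\big(\hat f(t_j)-f^\star(t_j)\big)^2
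\leq\cC_4(1+\gamma)\,\sigma^2\,\frac{s\log^2(2s)\log T}{T}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $M=\sigma T^\gamma$, $\tau=T^\gamma$ and
$n=s+\lceil4s^2T^{1+4\gamma}\rceil$. By Lemma~\ref{lem:net-gauss}, the first
term on the right-hand side of \eqref{eq:main} is at most $\sigma^2/T$.
\end{proof}

\begin{rem}[Lower bound]\label{rem:lower}
Take a regular design and $b_T=\sigma_0\sqrt T$. Consider the features centered
at the multiples of $6\sigma_0$ in $[-b_T/2,b_T/2]$. Their number is of order
$\sqrt T$, and for large $T$ their Gram matrix has its eigenvalues in
$[1/2,3/2]$, by diagonal dominance. For $s\leq T^{1/4}$, the minimax lower bound
for sparse regression \cite{RWY} is then of order $\sigma^2s\log(T)/T$. So in
this case Corollary~\ref{cor:gauss} is optimal up to the factor $\log^2(2s)$.
\end{rem}

\section{Scaled exponential model}\label{sec:exp}

\subsection{The model}

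Let $H=L^2(\R_+)$ and $\varphi(\theta)(t)=\mathrm{e}^{-\theta t}$ for
$\theta\in\Theta=[T^{-\gamma},T^\gamma]$, with $T\geq2$ and $\gamma>0$. Suppose
that Assumption~\ref{hyp:noise} holds with $\Delta_T=1/T$, as it does for the
truncated white noise of \cite{BDDH}. We have
$\ip{\varphi(\theta)}{\varphi(\theta')}=1/(\theta+\theta')$. Cauchy's formula
\begin{equation}\label{eq:cauchy}
\det\Big(\frac1{\theta_k+\theta'_l}\Big)
=\frac{\prod_{k<l}(\theta_l-\theta_k)(\theta'_l-\theta'_k)}
{\prod_{k,l}(\theta_k+\theta'_l)}
\end{equation}
shows that Assumption~\ref{hyp:TP} holds, and that features with distinct
parameters are linearly independent.

\subsection{Prediction error}

\begin{corollary}
Let $s\leq T$. There is an estimator, computed in $T^{O(1+\gamma)}$ operations,
with the following property. For every mixture $f^\star$ of $s$ features with
$\norm{f^\star}\leq\sigma T^\gamma$, with probability at least $1-T^{-\gamma}$,
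\[
\|\hat f-f^\star\|^2\leq\cC_4(1+\gamma)\,\sigma^2\,\frac{s\log^2(2s)\log T}{T}.
\]
\end{corollary}

\begin{proof}
Let $\cG$ be the geometric grid of $\Theta$ with
$n=s+\lceil4\gamma s^3T^{1+2\gamma}\log T\rceil$ points. Its mesh in
$\log\theta$ is $\eta=2\gamma\log(T)/(n-1)$. Let $\theta_1,\dots,\theta_r$ be
the distinct parameters of $f^\star$. As in Lemma~\ref{lem:net-gauss}, choose
distinct $\theta'_k\in\cG$ with $|\log(\theta'_k/\theta_k)|\leq s\eta$. Then
$\theta_k+\theta'_l\leq\mathrm{e}^{s\eta}\min(\theta_k+\theta_l,\theta'_k+\theta'_l)$.
By \eqref{eq:cauchy}, the quantity $\rho$ of Lemma~\ref{lem:angle} is
\[
\rho=\prod_{k,l}\frac{\sqrt{(\theta_k+\theta_l)(\theta'_k+\theta'_l)}}
{\theta_k+\theta'_l}\geq\mathrm{e}^{-s^3\eta}.
\]
So the squared distance from $f^\star$ to $\Sigma_s(\cG)$ is at most
$2s^3\eta\norm{f^\star}^2\leq\sigma^2/T$. Apply Theorem~\ref{th:main} with
$M=\sigma T^\gamma$ and $\tau=T^\gamma$.
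\end{proof}

\appendix

\section{Proofs of Theorems \ref{th:main} and \ref{th:subset}}\label{app:main}

Both proofs use the following inequality, valid for all $f\in H$ and
$D,S\subset[n]$:
\begin{equation}\label{eq:pythagoras}
\norm{Q_Df}^2=\norm{Q_{D\cup S}f}^2+\norm{(P_{D\cup S}-P_D)f}^2
\leq\norm{Q_Sf}^2+\norm{(P_{D\cup S}-P_D)f}^2.
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}

We have $\ell\leq\log_2(2s)$ and $N+1\leq2\log_2(2M/\vs)$. The running time and
the bound $|C_0|\leq m(N+1)$ on the number of features thus follow from
Corollary~\ref{cor:refine}. It remains to prove \eqref{eq:main}.

Set $w_\nu=P_{[n]}(y_\nu-f^\star)$. This is a centered Gaussian vector of
$V_{[n]}$ with covariance
\[
R_\nu=R_0+(4^\nu-1)\vs^2\,\mathrm{Id},
\quad\text{where}\quad0\preceq R_0\preceq\vs^2\,\mathrm{Id}
\]
by Assumption~\ref{hyp:noise}. The next lemma bounds the noise on a subspace
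that depends on all the stages run so far. The price paid is the entropy of a
single stage.

\begin{lem}\label{lem:noise}
Let $0\leq\nu\leq N$. Let $\Pi$ be an orthogonal projector that is a
deterministic function of $(C_\nu,\dots,C_N)$ and always has rank at most $d$.
With probability at least $1-1/((2N+3)\tau)$,
\[
\norm{\Pi w_\nu}\leq2^\nu\vs\,\big(2\sqrt d+4\sqrt u\big).
\]
\end{lem}

\begin{proof}
Let $\cF_j$ be the $\sigma$-field generated by $w_j,\dots,w_N$, and let
$\cF_{N+1}$ be trivial. The procedure $\Refine$ uses its data only through their
projection on $V_{[n]}$, so $C_j$ is $\cF_j$-measurable. Write
\[
w_\nu=\sum_{j=\nu}^N\xi_j,\qquad
\xi_j=\E[w_\nu\mid\cF_j]-\E[w_\nu\mid\cF_{j+1}].
\]
All these vectors are jointly Gaussian. So $\xi_j$ is independent of
$\cF_{j+1}$, and its covariance is at most that of $\E[w_\nu\mid\cF_j]$.

For $j=\nu$, the latter covariance is $R_\nu\preceq4^\nu\vs^2\,\mathrm{Id}$. For
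$j>\nu$, the vectors $z_{j+1},\dots,z_N$ are independent of $(w_\nu,w_j)$, so
$\E[w_\nu\mid\cF_j]=\E[w_\nu\mid w_j]=R_\nu R_j^{-1}w_j$. The covariance
$R_\nu R_j^{-1}R_\nu$ of this vector has eigenvalues of the form
\[
\vs^2\,\frac{(x+4^\nu-1)^2}{x+4^j-1}\leq4^{2\nu-j}\vs^2,\qquad x\in[0,1].
\]
In both cases, setting $p=j-\nu+1$ and $v_p=2^{\nu+1-p}\vs$, the covariance of
$\xi_j$ is at most $v_p^2\,\mathrm{Id}$.

Condition on $\cF_{j+1}$. This fixes $C_{j+1},\dots,C_N$. Each stage adds at
most $m$ indices, so $(C_\nu,\dots,C_j)$ then belongs to a fixed list of at most
$(n+1)^{mp}$ sequences. Hence $\Pi$ belongs to a fixed list of at most
$(n+1)^{mp}$ projectors of rank at most $d$. For each of them, Gaussian
concentration bounds by $\mathrm{e}^{-pu}$ the probability that the projection
of $\xi_j$ has norm larger than $v_p(\sqrt d+\sqrt{2pu})$. By \eqref{eq:tuning},
\[
\mathbb{P}\Big(\norm{\Pi\xi_j}>v_p\big(\sqrt d+\sqrt{2pu}\big)\Big)
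\leq(n+1)^{mp}\,\mathrm{e}^{-pu}\leq\frac{\mathrm{e}^{-p}}{(2N+3)\tau}.
\]
We sum over $p\geq1$, using $\sum\mathrm{e}^{-p}<1$, $\sum2^{1-p}=2$ and
$\sum2^{1-p}\sqrt{2p}\leq4$. The last bound follows from Jensen's inequality and
$\sum p\,2^{-p}=2$.
\end{proof}

Let $S$ be a deterministic minimizer of $\norm{Q_Sf^\star}$ over $|S|\leq s$,
and set $\opt=\norm{Q_Sf^\star}^2$. We apply Lemma~\ref{lem:noise} $2N+3$ times,
and use $s\leq m\leq u$. With probability at least $1-1/\tau$, we have for all
$\nu\in\{0,\dots,N\}$
\begin{equation}\label{eq:event1}
\norm{(P_{C_\nu\cup S}-P_{C_\nu})w_\nu}\leq2^\nu\kappa,\qquad
\norm{(P_{C_\nu}-P_{C_{\nu+1}})w_\nu}\leq2^\nu\kappa,
\end{equation}
and also
\begin{equation}\label{eq:event2}
\norm{P_{C_0}w_0}\leq\vs\big(2\sqrt{m(N+1)}+4\sqrt u\big).
\end{equation}
We work on this event and show by downward induction that
\begin{equation}\label{eq:invariant}
\norm{Q_{C_\nu}f^\star}^2\leq\opt+4^{\nu+1}\kappa^2
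\quad\text{for }\nu=N+1,\dots,0.
\end{equation}
For $\nu=N+1$, this follows from $\norm{f^\star}\leq M\leq2^N\kappa$. Let
$\nu\leq N$, and apply Corollary~\ref{cor:refine} to $y_\nu$ with
$\delta=2^\nu\kappa$.
\begin{itemize}
\item[-] In case (A), \eqref{eq:event1} gives
$\norm{(P_{C_\nu\cup S}-P_{C_\nu})f^\star}\leq2\delta$. Then
\eqref{eq:invariant} follows from \eqref{eq:pythagoras}.
\item[-] In case (B), \eqref{eq:event1} gives
$\norm{(P_{C_\nu}-P_{C_{\nu+1}})f^\star}\geq4\delta$. By the induction
hypothesis,
$\norm{Q_{C_\nu}f^\star}^2\leq\norm{Q_{C_{\nu+1}}f^\star}^2-16\delta^2\leq\opt$.
\end{itemize}
This proves \eqref{eq:invariant}. Together with \eqref{eq:event2}, it yields
\[
\|\hat f-f^\star\|^2=\norm{Q_{C_0}f^\star}^2+\norm{P_{C_0}w_0}^2
\leq\opt+\vs^2\big(176\,u+8\,m(N+1)\big).
\]
Inserting the values of $m$, $N$ and $u$ gives \eqref{eq:main}.

\subsection{Proof of Theorem \ref{th:subset}}

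We may assume $y\neq0$. Let $\opt=\min_{|S|\leq s}\norm{Q_Sy}^2$ and
$\delta_\nu=2^{-\nu}\norm{y}$. Set $B_0=\emptyset$ and
$B_\nu=\Refine(y,B_{\nu-1},\delta_\nu)$ for $\nu\geq1$. We claim that
$\norm{Q_{B_\nu}y}^2\leq\opt+\delta_\nu^2$. This is clear for $\nu=0$. For
$\nu\geq1$, in case (A) of Corollary~\ref{cor:refine} it follows from
\eqref{eq:pythagoras}. In case (B), induction gives
$\norm{Q_{B_\nu}y}^2\leq\opt+4\delta_\nu^2-25\delta_\nu^2$. It remains to take
$\nu=\lceil\log_4(1/\varepsilon)\rceil$ and $\hat g=P_{B_\nu}y$, and to note
that $|B_\nu|\leq m\nu$.

\section{Proof of the screening inequality}\label{app:screening}

We prove Theorem~\ref{th:screening}. The difference of the two sides of
\eqref{eq:screening} is a quadratic form in $\beta$. Its matrix need not be
positive semi-definite. We show that it is made of three overlapping totally
positive matrices, and that the overlap is wide enough to make all its minors of
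order at most $k$ non-negative.

\medskip

\textbf{Step 1: reductions.} By Lemma~\ref{lem:projection}, we may replace
$\phi_a$ by $Q_C\phi_a$ and so assume that $C=\emptyset$. Changing the signs of
some $\phi_a$ and $\beta_a$, we may assume that the Gram matrix $G$ is totally
positive.

Let $S$ be the support of $\beta$. Extract from $(\phi_a,a\in S\cap I)$ a basis
of $V_{S\cap I}$, and complete it to a basis $(\phi_a,a\in W)$ of $V_I$ with
$W\subset I$. Then $|W|\geq k$. Rewrite $\sum_{a\in I}\beta_a\phi_a$ in this
basis. This changes none of $g$, $g_-$ and $g_+$, and does not increase the
number of non-zero coefficients. We now delete the indices of $I\setminus W$.
The index set then consists of three consecutive intervals $I_-<W<I_+$, and
$G[W,W]$ is invertible.

\medskip

\textbf{Step 2: the quadratic form.} The Gram matrix of the family
$(P_W\phi_a)$ is
\[
G^W=G[\cdot,W]\,G[W,W]^{-1}\,G[W,\cdot].
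\]
We have $G^W_{ab}=G_{ab}$ as soon as $a\in W$ or $b\in W$. Define the symmetric
matrix
\[
\tilde G_{ab}=
\begin{cases}
G^W_{ab}&\text{if }(a,b)\in I_-^2\cup I_+^2,\\
G_{ab}&\text{otherwise.}
\end{cases}
\]
Since $G-G^W$ is the Gram matrix of the family $(Q_W\phi_a)$,
\[
\beta^\top\tilde G\beta=\norm{g}^2-\norm{Q_Wg_-}^2-\norm{Q_Wg_+}^2.
\]
We must show that $\beta^\top\tilde G\beta\geq0$. The map $G\mapsto\tilde G$ is
continuous at every matrix whose block $G[W,W]$ is invertible. By
Lemma~\ref{lem:density}, we may therefore assume that $G$ is symmetric and
strictly totally positive.

\medskip

\textbf{Step 3: the minors of $G^W$ on one side.} Let $p\leq k$, and let
$A,B\subset W\cup I_+$ have $p$ elements each. We claim that
$\det G^W[A,B]>0$. By Lemma~\ref{lem:classical}~(ii), the restriction of $G$ to
$W\cup I_+$ equals $U^\top U$, where $U$ is upper triangular and totally
positive, with a positive diagonal. Since $W$ is an initial segment of
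$W\cup I_+$, on this index set we have $G[W,\cdot]=U[W,W]^\top U[W,\cdot]$, and
hence
\[
G^W=U[W,\cdot]^\top\,U[W,\cdot].
\]
Let $W_p$ consist of the first $p$ elements of $W$. In the same way,
$G[W_p,A]=U[W_p,W_p]^\top U[W_p,A]$. So $\det U[W_p,A]>0$, and likewise for $B$.
The Cauchy--Binet formula now gives
\[
\det G^W[A,B]=\sum_{X\subset W,\ |X|=p}\det U[X,A]\,\det U[X,B]
\geq\det U[W_p,A]\,\det U[W_p,B]>0.
\]
Reversing the order of both the rows and the columns preserves strict total
positivity. So the claim also holds for $A,B\subset I_-\cup W$.

\medskip

\textbf{Step 4: gluing.} Let $A$ and $B$ be two intervals of length $p\leq k$.
As $|W|\geq k$, neither of them meets both $I_-$ and $I_+$.
\begin{itemize}
\item[-] If $A$ and $B$ both meet $I_-$, they are contained in $I_-\cup W$, and
$\tilde G[A,B]=G^W[A,B]$.
\item[-] If they both meet $I_+$, they are contained in $W\cup I_+$, and again
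$\tilde G[A,B]=G^W[A,B]$.
\item[-] Otherwise $A\times B$ does not meet $I_-^2\cup I_+^2$, and
$\tilde G[A,B]=G[A,B]$.
\end{itemize}
In all three cases $\det\tilde G[A,B]>0$. By Lemma~\ref{lem:classical}~(i), all
minors of $\tilde G$ of order at most $k$ are positive. By Sylvester's
criterion, every principal submatrix of $\tilde G$ of size at most $k$ is
positive definite. As $\beta$ has at most $k$ non-zero entries, we get
$\beta^\top\tilde G\beta\geq0$. This proves Theorem~\ref{th:screening}.

\section{Analysis of the recursive search}\label{app:search}

\subsection{Proof of Lemma \ref{lem:search}}

We argue by induction on $h$, and write $\alpha_h=1+h/(2\ell)$. If $i=0$ then
$J$ is empty, and if $j=0$ then $|S|<1$. In both cases $S=\emptyset$, $g=0$ and
$D=C$, so both sides of \eqref{eq:search} vanish.

Let $i,j\geq1$. Since $D$ maximizes the score, it suffices to prove
\eqref{eq:search} for one candidate. If $|S|<2^{j-1}$, we use candidate (a). The
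induction hypothesis applies to it, and the right-hand side of \eqref{eq:search}
is non-decreasing in $h$.

Suppose now that $2^{j-1}\leq|S|<2^j$. Choose an element of $S$ that has at most
$|S|/2$ elements of $S$ on each side. We use candidate (b) for the block
$\{c,\dots,c'-1\}$ that contains this element. Set $S_r=S\cap J_r$ for
$r=1,2,3$. Then $|S_1|<2^{j-1}$, $|S_3|<2^{j-1}$, $|S_2|<2^j$ and
$|J_2|<q^{i-1}$. So the induction hypothesis applies to $S_r$ in the call that
produces $D_r$. The two walls satisfy
\begin{equation}\label{eq:wall-size}
|D_0\setminus C|\leq2^{j+1}\leq4|S|.
\end{equation}

Write $g=g_1+\beta_c\phi_c+g_2+g_3$, with $g_r\in V_{S_r}$ and with $\beta_c=0$
if $c\notin S$. Let $C'=\Wall(C,c,2^j)$, so that $\phi_c\in V_{C'}$.
Corollary~\ref{cor:wall}, applied to $g$ and then to $g_2+g_3$, gives
\[
\norm{Q_{C'}g_1}^2+\norm{Q_{C'}(g_2+g_3)}^2\leq\norm{Q_Cg}^2,
\qquad
\norm{Q_{D_0}g_2}^2+\norm{Q_{D_0}g_3}^2\leq\norm{Q_{C'}(g_2+g_3)}^2.
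\]
Therefore
\begin{equation}\label{eq:split}
Q_Cg=(P_{D_0}-P_C)g+\sum_{r=1}^3Q_{D_0}g_r
\qquad\text{and}\qquad
\sum_{r=1}^3\norm{Q_{D_0}g_r}^2\leq\norm{Q_Cg}^2.
\end{equation}

We take the scalar product of this decomposition with $2y$ and bound each term.
For the walls, we use $2xx'\leq2\ell x^2+(x')^2/(2\ell)$ and then
\eqref{eq:wall-size}:
\begin{equation}\label{eq:term-wall}
2\ip{y}{(P_{D_0}-P_C)g}\leq2\ell\,\Gamma(C,D_0)+\frac{\norm{Q_Cg}^2}{2\ell}
\leq\score_h(C,D_0)+4\mu|S|+\frac{\norm{Q_Cg}^2}{2\ell}.
\end{equation}
For the other terms, write $Q_{D_0}=(P_{D_{r-1}}-P_{D_0})+Q_{D_{r-1}}$. The
induction hypothesis and the inequality $\alpha_{h-1}\geq1$ give
\begin{align*}
2\ip{y}{Q_{D_0}g_r}
&\leq\Gamma(D_0,D_{r-1})+\norm{(P_{D_{r-1}}-P_{D_0})g_r}^2
+2\ip{Q_{D_{r-1}}y}{g_r}\\
&\leq\Gamma(D_0,D_{r-1})+\score_{h-1}(D_{r-1},D_r)
+\alpha_{h-1}\norm{Q_{D_0}g_r}^2+4\mu(h-1)|S_r|.
\end{align*}
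We sum over $r$. The gain $\Gamma(D_0,D_{r-1})$ vanishes for $r=1$ and is at
most $\Gamma(D_0,D_3)$ for $r=2,3$. Moreover $\score_{h-1}+2\Gamma=\score_h$.
With \eqref{eq:split}, we obtain
\begin{equation}\label{eq:term-children}
\sum_{r=1}^32\ip{y}{Q_{D_0}g_r}
\leq\score_h(D_0,D_3)+\alpha_{h-1}\norm{Q_Cg}^2+4\mu(h-1)|S|.
\end{equation}
Adding \eqref{eq:term-wall} and \eqref{eq:term-children} gives
\eqref{eq:search} for the candidate $D_3$.

\subsection{Proof of Proposition \ref{prop:step}}

\textbf{Running time.} A call makes at most $3q+1\leq7n^{1/\ell}$ inner calls,
and the depth is at most $2\ell$. So the total number of calls is at most
\begin{equation}\label{eq:calls}
2\,(7n^{1/\ell})^{2\ell}\leq2\,(2s)^6\,n^2.
\end{equation}
The number of walls and gains to be computed is of the same order. Each of them
costs $O(n^3)$ operations, by Gaussian elimination on the Gram matrix.

\medskip

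We shall use the following observation. Every set that is passed to a call or
returned by a call is either the initial set $C$, or a set $D_0$ that was formed
earlier and did not trigger the stop. Its gain over $C$ is therefore smaller
than $\zeta$.

\medskip

\textbf{Proof of (i).} The bound on the gain is the stopping condition. At the
time of stopping, let $C=A_1\subset\dots\subset A_r$ be the set arguments of the
calls in progress. These calls have distinct heights in $\{1,\dots,2\ell\}$, so
$r\leq2\ell$. Each $A_{k+1}$ either equals $A_k$, or is obtained from $A_k$ by a
pair of walls followed by at most two completed calls. The output $D$ is
obtained from $A_r$ by a pair of walls.

These pairs of walls add at most $2\ell\cdot2^{\ell+1}\leq8\ell s$ indices. A
completed call that enlarges $A$ to $A'$ has a non-negative score, by
Lemma~\ref{lem:search} with $S=\emptyset$. So
$\mu|A'\setminus A|\leq6\ell\,\Gamma(A,A')$. The gains of the completed calls
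listed above sum to at most $\Gamma(C,A_r)<\zeta$. These calls therefore add at
most $6\ell\zeta/\mu=6\ell s$ indices. In total,
$|D\setminus C|\leq14\ell s$.

\medskip

\textbf{Proof of (ii).} The search ends and returns a set $D$ with
$\Gamma(C,D)<\zeta$. Let $|S|\leq s$. The range of $P_{C\cup S}-P_C$ is
$Q_CV_S$, so there is $g\in V_S$ with $Q_Cg=\frac12(P_{C\cup S}-P_C)y$.
Lemma~\ref{lem:search} with $h=2\ell$ gives
\[
\tfrac12\,\Gamma(C,C\cup S)=2\ip{Q_Cy}{g}-2\norm{Q_Cg}^2
\leq6\ell\,\Gamma(C,D)+8\mu\ell s\leq14\,\ell\zeta.
\]

\subsection{Proof of Proposition \ref{prop:l1}}

Unfold the recursion from $([n],\ell,\ell,\emptyset)$, but in (b) give the same
set $D_0$ to all three inner calls. The arguments of the calls then do not
depend on any data. For each pair $(C,D_0)$ that occurs, take an orthonormal
basis of the range of $P_{D_0}-P_C$. Such a basis has at most $4s$ vectors. By
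\eqref{eq:calls}, we obtain at most $4(2s)^7n^2$ unit vectors.

Consider a call $(J,i,j,C)$ of height $h$, a set $S\subset J$ with $|S|<2^j$,
and $g\in V_S$. We show by induction that $Q_Cg$ has a representation of
$\ell_1$-norm at most $2h\sqrt{|S|}\,\norm{Q_Cg}$. The cases are those of the
proof of Lemma~\ref{lem:search}, and only the last one needs an argument. There,
\eqref{eq:wall-size}, \eqref{eq:split} and the Cauchy--Schwarz inequality give a
representation of $\ell_1$-norm at most
\[
2\sqrt{|S|}\,\norm{Q_Cg}+2(h-1)\sum_{r=1}^3\sqrt{|S_r|}\,\norm{Q_{D_0}g_r}
\leq2h\sqrt{|S|}\,\norm{Q_Cg}.
\]
The initial call has $h=2\ell$, which gives the result.

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Totally positive matrices}

We use two classical results. The first is Fekete's criterion, see
\cite[Chapter~2]{Karlin} or \cite[Chapter~2]{Pinkus}. The second is the
symmetric case of the triangular factorization theorem of \cite{Cryer}, see also
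\cite[Chapter~2]{Pinkus}.

\begin{lem}\label{lem:classical}
Let $G$ be a real square matrix.
\begin{enumerate}[(i)]
\item Suppose that, for every $p\leq k$, the minors of $G$ formed from $p$
consecutive rows and $p$ consecutive columns are positive. Then all minors of
$G$ of order at most $k$ are positive.
\item If $G$ is symmetric and strictly totally positive, then $G=U^\top U$,
where $U$ is upper triangular and totally positive, with a positive diagonal.
\end{enumerate}
\end{lem}

The next lemma is the known symmetric version of Whitney's density theorem
\cite{Whitney}. We recall its short proof.

\begin{lem}\label{lem:density}
Every symmetric totally positive $n\times n$ matrix $G$ is a limit of symmetric
strictly totally positive matrices.
\end{lem}

\begin{proof}
We use downward induction on the rank $r$ of $G$. For $x\in(0,1)$, the Gaussian
matrix $F_x=(x^{(a-b)^2})_{a,b}$ is strictly totally positive, and it tends to
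the identity as $x\to0$. By the Cauchy--Binet formula, the symmetric matrix
$G_x=F_xGF_x$ is totally positive, and all its minors of order at most $r$ are
positive. This settles the case $r=n$.

If $r<n$, add $x$ to the entry $(1,1)$ of $G_x$. Each minor is then either
unchanged or increased by $x$ times another minor, with the convention that the
empty minor equals $1$. So the new matrix is symmetric and totally positive, and
its leading principal minor of order $r+1$ is positive. The induction hypothesis
applies to it, and it tends to $G$ as $x\to0$.
\end{proof}

\subsection{Distance between two spans}

\begin{lem}\label{lem:angle}
Let $(v_k)_{k\leq r}$ and $(v'_k)_{k\leq r}$ be two linearly independent
families in $H$, with spans $V$ and $V'$. Set
\[
\rho=\frac{|\det(\ip{v_k}{v'_l})|}
{\sqrt{\det(\ip{v_k}{v_l})\,\det(\ip{v'_k}{v'_l})}}.
\]
Then every $f\in V$ is at squared distance at most $(1-\rho^2)\norm{f}^2$ from
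$V'$.
\end{lem}

\begin{proof}
The number $\rho$ does not depend on the bases chosen for $V$ and $V'$. Taking
them orthonormal shows that $\rho$ is the product of the singular values of the
orthogonal projection from $V$ to $V'$. These are at most $1$, so each of them
is at least $\rho$. Hence the projection of $f$ on $V'$ has norm at least
$\rho\norm{f}$.
\end{proof}

\end{document}
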